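# Optimal hypergradient acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient descent (HDM) tunes the stepsize of gradient descent online. Gao and Yu [GY26] gave an $\mathcal O(K^{-(1+\beta)})$ rate for HDM on smooth convex functions whose gradient is $\mathcal O(\delta^\beta)$-Lipschitz on the $\delta$-sublevel set, where $\beta\in[0,1)$. This note lets hypergradients tune a momentum weight as well. The resulting method converges at rate $\mathcal O(K^{-2/(1-\beta)})$. It uses at most two value-and-gradient evaluations per iteration, and needs neither a line search nor any problem constant. No deterministic first-order method has a better dimension-free rate.

More generally, for convex functions with a minimizer, we determine the dimension-free deterministic oracle complexity, up to absolute constants, for every nondecreasing bound on the smoothness of the sublevel sets. The same method attains it when given the target accuracy and a bound on the distance to a minimizer. As a special case, we improve both known bounds for $(H_0,H_1)$-smooth convex minimization and make them match.

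## 1 Introduction and background

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable with a minimizer $x^\star$, and write $e(x):=f(x)-f(x^\star)$. The quality of a stepsize $\alpha$ at a point $x$ is measured by the convex function

$$h_x(\alpha):=\frac{f(x-\alpha\nabla f(x))-f(x)}{\|\nabla f(x)\|^2},\qquad h_x'(\alpha)=-\frac{\langle\nabla f(x-\alpha\nabla f(x)),\nabla f(x)\rangle}{\|\nabla f(x)\|^2}.$$

HDM [BCR+17, GCYU25, CGYU25] follows the *hypergradient* $h'_x$:

$$\alpha_{k+1}=\alpha_k-\eta h'_{x^k}(\alpha_k),\qquad x^{k+1}=x^k-\alpha_{k+1}\nabla f(x^k).$$

When $f$ flattens near $x^\star$, the stepsize grows and HDM can beat the $\mathcal O(1/K)$ rate [GY26]. This leaves a natural question:

*How much can vanishing curvature speed up a first-order method, and can hypergradients collect the whole gain?*

### 1.1 Functions with level-dependent curvature

We use the assumption of [GY26] at every level, without their global bound $c_\delta\le L$.

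**A1.** For each $\delta>0$, $\nabla f$ is $c_\delta$-Lipschitz on $\mathcal L_\delta:=\{x:e(x)\le\delta\}$. The *profile* $\delta\mapsto c_\delta\in(0,\infty)$ is nondecreasing.

Sublevel sets are convex, so a Hessian bound $\|\nabla^2f(x)\|\le c_{e(x)}$ implies **A1**. The answer to our question involves two integrals:

$$S(\varepsilon,\delta):=\int_\varepsilon^\delta\frac{c_s}{s^2}\,ds,\qquad r_\delta:=\int_0^\delta\frac{ds}{\sqrt{2sc_s}}.$$

We assume $r_\delta<\infty$, since otherwise $f$ is constant (**Lemma 1**).

**Theorem 1.** *(Informal) For convex functions satisfying **A1** with $\|x^1-x^\star\|\le R$, the dimension-free deterministic oracle complexity of reaching accuracy $\varepsilon$ is $\Theta(1+N(\varepsilon))$, where*

$$N(\varepsilon):=\min_{\delta\ge\varepsilon}\max\Big\{\frac{R^2}{r_\delta^2},\ R\sqrt{S(\varepsilon,\delta)}\Big\}.$$

*A hypergradient method attains this bound given only $R$ and $\varepsilon$. If $c_\delta=c\delta^\beta$ with $\beta\in[0,1)$, it attains the optimal rate $K^{-2/(1-\beta)}$ without knowing these either.*

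For $\beta=\frac12$, the rate $K^{-3/2}$ of [GY26] becomes $K^{-4}$.

**Why HDM has to change.** Fix $\beta\in(0,1)$. In one dimension, let $f$ be even with $f'(x)=\min\{ax^{(1+\beta)/(1-\beta)},\gamma\}$ for $x\ge0$. For small $a$, this satisfies **A1** with $c_\delta=c\delta^\beta$. Take $x^1=R$ and $\gamma=R/(2K(\alpha_1+\eta K))$. For large $K$, $f$ is $L$-smooth and affine on $[R/4,\infty)$. Then $\alpha_{k+1}=\alpha_k+\eta$ for $k\le K$, the iterates stay in $[R/2,R]$, and $e(x^{K+1})\ge\gamma R/4=\Omega(K^{-2})$. So HDM with a fixed $\eta$ is suboptimal for every such $\beta$.

**Earlier work.** Smoothness on a sublevel set is studied in [FMVS25], and Hessian bounds in terms of the function value in [VB25, LGP+25, AIL25]. The closest accelerated result concerns $(H_0,H_1)$-smoothness, that is, $c_\delta=H_0+H_1\delta$. Given $H_0,H_1,R$ and $\Delta_0\ge e(x^1)$, the method of Lobanov [Lob26] needs

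$$\mathcal O\Big(\sqrt{H_0R^2/\varepsilon}+\big(1+\sqrt{H_1R^2}\big)\big(1+\log\tfrac{\Delta_0}{\varepsilon}\big)\Big)$$

gradients and no function values. The same paper proves a lower bound $\Omega(\sqrt{H_1R^2}/\log^{3/2}(8H_1R^2))$ for linear-span methods. **Corollary 3** improves both bounds. The results of [VRN+24, Tyu25, RFGS26] concern a different class, in which the Hessian is bounded through the gradient norm.

Restarting an accelerated method on dyadic sublevel sets, with all constants known, suggests the cost $R\sum_j\sqrt{c_{\delta_j}/\delta_j}$. The term $R\sqrt S$ replaces this $\ell_1$ sum by an $\ell_2$ norm. The term $R^2/r_\delta^2$ removes the dependence on the initial gap.

Several ingredients are borrowed:

- The method combines Nesterov's coupling [Nes83], dual averaging [Nes09] with normalized gradients, and distance adaptation [CH22, MRVS25].
- Sign-based parameter updates go back to [Jac88, RB93]. Here they replace the segment search of [NGGD21, VRN+24], much as multiplicative updates replace bisection in [CHJ+22].
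- The lower bound builds on [NY83, GN15] and on gluing by regularized maxima [Ric68].

## 2 Optimal hypergradient acceleration

Below, $\log$ is to base 2, $\log^+:=\max\{\log,0\}$ and $e_k:=e(x^k)$. Constants in $\mathcal O,\Omega,\Theta$ are absolute unless stated otherwise. Deferred proofs are in Appendix A.

### 2.1 Online learning of stepsize and momentum

An accelerated method evaluates $g=\nabla f(y)$ at a point $y=x+\tau(z-x)$ between the iterate $x$ and an auxiliary point $z$. The hypergradient with respect to $\tau$ is $\langle g,z-x\rangle$. A large value of $\langle g,y-z\rangle=-(1-\tau)\langle g,z-x\rangle$ therefore says that $\tau$ is too small. We double or halve $\tau$ and $\alpha$ according to their hypergradients.

**Accelerated HDM (AHDM).** Choose $x^1$, $\alpha_1>0$ and $D_1>0$. Set $\tau=1$, $\alpha=\alpha_1$, $D=D_1$, $G=0$ and $i=1$. For $k=1,2,\dots$, with $x=x^k$:

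1. Compute $\rho=D/\sqrt i$, $z=x^1-\rho G$, $y=x+\tau(z-x)$ and $g=\nabla f(y)$. If $g=0$, stop and let all later iterates equal $y$. Otherwise set
$$M=\max\{\|g\|,\ \langle g,y-z\rangle/\rho\},\qquad p=g/M.$$
2. If $M>\|g\|$ (*momentum iteration*), set $w=y$ and double $\tau$. Otherwise (*gradient iteration*), halve $\tau$ and test whether $h_y'(\alpha)\le-\frac12$.
   - If the test passes, set $w=y-\alpha g$ and then double $\alpha$.
   - If it fails, set $w=y$ and halve $\alpha$.
3. Let $x^{k+1}$ be whichever of $x$ and $w$ has the smaller function value.
4. Add $p$ to $G$. If $\|G\|>3\sqrt i$ or $\|x^{k+1}-x^1\|>4D$, *restart*: double $D$ and set $G=0$, $i=1$. Otherwise increase $i$ by one.

We write $\tau_k,\alpha_k$ for the values at the start of iteration $k$, and omit subscripts when discussing a single iteration.

If $\tau=1$, then $y=z$ and the iteration is a gradient iteration. Hence $\tau\le1$ always. By convexity, a passed test gives $h_y(\alpha)\le\alpha h'_y(\alpha)\le-\alpha/2$, that is,

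$$f(w)\le f(y)-\tfrac\alpha2\|g\|^2. \tag{1}$$

Every iteration therefore satisfies

$$e_{k+1}\le\min\{e_k,e(y)\},\quad \|p\|\le1,\quad \langle p,y-z\rangle\le\rho,\quad (1-\tau)(y-x)=\tau(z-y). \tag{2}$$

The first lemma collects what we need from **A1**. Part (a) is essentially Lemma 3 of [GY26].

**Lemma 1.** *Under **A1**:*

*(a) If $y\in\mathcal L_\delta$ and $\nabla f(y)\neq0$, then $h'_y(\alpha)\le-1+c_\delta\alpha$ for $0\le\alpha\le1/c_\delta$, and $\|\nabla f(y)\|^2\le2c_\delta\delta$.*

*(b) If $e(u)\le e(u')$, then $\|u-u'\|\ge\int_{e(u)}^{e(u')}(2sc_s)^{-1/2}ds$. In particular, the closed ball $B(x^\star,r_\delta)$ lies in $\mathcal L_\delta$, and $B\big(x,\frac12\sqrt{e(x)/c_{2e(x)}}\big)\subseteq\mathcal L_{2e(x)}$ when $e(x)>0$.*

*(c) $r_\delta^2\ge2\delta/c_\delta$, $r_{4\delta}\le2r_\delta$, and $\ln(\delta/\varepsilon)\le(2r_\delta^2S(\varepsilon,\delta))^{1/3}$ for $\varepsilon\le\delta$.*

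Fix any $R\ge\max\{D_1,\|x^1-x^\star\|\}$ and put $P:=\log(8R/D_1)\ge3$. Fix also a horizon $K$ with $e_{K+1}>0$. Restarts split iterations $1,\dots,K$ into *epochs* on which $D$ is constant. An iteration is *inner* if it does not trigger a restart.

For an epoch with $m\ge0$ inner iterations, let $\bar x$ be the iterate after those iterations, and define

$$\bar e:=e(\bar x),\qquad\lambda:=\frac D{4R},\qquad v:=(1-\lambda)\bar x+\lambda x^\star,\qquad b:=(1-\lambda)\bar e.$$

The comparator $v$ is a point better than $\bar x$ that is within reach of the current radius $D$. This choice makes epochs with $D\ll R$ cheap.

**Lemma 2.** (Regret bound) *We always have $D<4R$. Hence there are at most $P$ epochs and $2^{-P}\le\lambda<1$. For an inner iteration $k$, let $q_k:=\langle p,z-v\rangle+\rho$. Then*

$$q_k\ge\langle p,y-v\rangle\ge\frac{e(y)-b}{M}\ge0,\qquad\sum_{\text{inner }k\text{ in the epoch}}q_k\le18D\sqrt m. \tag{3}$$

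### 2.2 Convergence rate acceleration

The analysis has two stages. In the first, $\mathcal L_\delta$ contains a ball, and AHDM finds it as a perceptron would.

**Lemma 3.** *Under **A1**, if $e_{K+1}>\delta$, then $K=\mathcal O(PR^2/r_\delta^2)$.*

**Proof.** In an inner gradient iteration, $p=g/\|g\|$ and $e(y)\ge\bar e>\delta$. Both $\bar x$ and $x^\star+r_\delta p$ have value at most $f(y)$. Convexity gives $\langle p,y-\bar x\rangle\ge0$ and $\langle p,y-x^\star\rangle\ge r_\delta$, so $q_k\ge\lambda r_\delta$. By (3), an epoch has at most $72R\sqrt m/r_\delta$ such iterations.

Since $\tau_{K+1}\le1=\tau_1$, at least half of all iterations are gradient iterations. By Cauchy–Schwarz over the epochs,

$$K\le2P+144(R/r_\delta)\sqrt{PK}.$$

Finally, $R\ge r_\delta$ by **Lemma 1**(b), and the claim follows. □

For the second stage, fix $\delta\ge\varepsilon>0$ and suppose $e_{K+1}>\varepsilon$. Suppose also that the first index $k_0$ with $e_{k_0}\le\delta/4$ satisfies $k_0\le K$. For $k_0\le k\le K$, use the value of $b$ from the epoch of $k$ and set

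$$\ell_k:=c_{2e_k},\qquad d_k:=e_k-b\in[\lambda e_k,e_k],\qquad\sigma_k:=144\rho_k.$$

The parameters that AHDM should learn are

$$\alpha_k^\star:=\frac1{4\ell_k},\qquad\tau_k^\star:=\min\Big\{\frac14,\ \frac{d_k}{160\,\ell_k\sigma_k^2}\Big\}.$$

We measure the distance to them by

$$\Phi_k(\tau,\alpha):=3\log^+\frac\tau{\tau_k^\star}+\log^+\frac{\tau_k^\star}\tau+2\Big|\log\frac\alpha{\alpha_k^\star}\Big|.$$

The weights reflect how errors interact. Too much momentum can mislead the stepsize update, and a wrong stepsize can mislead the momentum update when $\tau$ is small.

Call an inner iteration $k\ge k_0$

- *dual* if $q_k>\sigma_k$,
- *productive* if $e_k-e_{k+1}\ge\tau_k^\star d_k/576$,
- *learning* if it is neither.

The next lemma extends the principle of [GY26], that poor performance forces learning, to both parameters.

**Lemma 4.** (Learning lemma) *The change $\Phi_k(\tau_{k+1},\alpha_{k+1})-\Phi_k(\tau_k,\alpha_k)$ is at most $3$ in every iteration $k_0\le k\le K$, and at most $-1$ in a learning iteration.*

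**Proof.** A momentum iteration raises $\Phi_k$ by at most $3$, and a gradient iteration by at most $1+2$.

Consider a learning iteration. It is not productive, so $e(y)-b\ge e_{k+1}-b\ge d/2$. It is not dual, so (3) gives

$$M\ge\frac d{2\sigma},\qquad\langle p,z-y\rangle\le q-\langle p,y-v\rangle\le\sigma. \tag{4}$$

*Case 1: a momentum iteration.* Here $\langle g,y-z\rangle=\rho M$. By convexity, (2) and (4),

$$e_k-e_{k+1}\ge\langle g,x-y\rangle=\frac{\tau}{1-\tau}\rho M\ge\frac{\tau d}{288}.$$

The iteration is not productive, so $\tau<\tau^\star/2$. Doubling $\tau$ lowers $\Phi_k$ by $1$.

*Case 2: a gradient iteration with $\tau\ge2\tau^\star$.* Halving $\tau$ lowers $\Phi_k$ by $3$. The update of $\alpha$ raises it by at most $2$.

*Case 3: a gradient iteration with $\tau<2\tau^\star$.* Now $\tau<\frac12$ and $M=\|g\|$. By (2), (4) and $(\tau^\star)^2\le d/(640\ell\sigma^2)$,

$$\langle p,y-x\rangle\le4\tau^\star\sigma\le s:=\tfrac12\sqrt{e_k/\ell}.$$

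Therefore $f(y)\le f(x+sp)+\langle g,y-x-sp\rangle\le f(x+sp)$. By **Lemma 1**(b), $y\in\mathcal L_{2e_k}$.

If the test fails, **Lemma 1**(a) shows that $\alpha>2\alpha^\star$.

If the test passes, then $\alpha\le\alpha^\star/2$. To see this, suppose $\alpha>1/(8\ell)$. By (4), $\|g\|\ge d/(2\sigma)\ge80\ell\tau^\star\sigma$. Then (1) gives

$$e_k-e_{k+1}\ge\langle g,x-y\rangle+\frac{\|g\|^2}{16\ell}\ge\|g\|(-4\tau^\star\sigma+5\tau^\star\sigma)\ge\frac{\tau^\star d}2,$$

so the iteration would be productive.

For either outcome of the test, the update of $\alpha$ lowers $\Phi_k$ by $2$. Halving $\tau$ raises it by at most $1$. □

It remains to count productive iterations and to bound the drift of the targets,

$$V:=\sum_{k=k_0}^{K-1}\Big(3\Big|\log\frac{\tau^\star_{k+1}}{\tau^\star_k}\Big|+2\Big|\log\frac{\alpha^\star_{k+1}}{\alpha^\star_k}\Big|\Big).$$

Put $T:=R\sqrt{S(\varepsilon,\delta)}$ and $\Lambda:=|\log(\alpha_1\varepsilon/R^2)|$.

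**Lemma 5.** *There are $\mathcal O(T+P^2)$ productive iterations, and*

$$\Phi_{k_0}(\tau_{k_0},\alpha_{k_0})+V=\mathcal O\big(k_0+T+P^2+\Lambda+\sqrt{PK}\big).$$

We can now state the main result.

**Theorem 2.** *Let $f$ be convex and satisfy **A1**. Run AHDM with any $\alpha_1,D_1>0$, and let $R\ge\max\{D_1,\|x^1-x^\star\|\}$. For every $\delta\ge\varepsilon>0$, AHDM reaches $\mathcal L_\varepsilon$ within*

$$\mathcal O\left(R\sqrt{S(\varepsilon,\delta)}+\frac{R^2}{r_\delta^2}\log\frac{8R}{D_1}+\log^2\frac{8R}{D_1}+\Big|\log\frac{\alpha_1\varepsilon}{R^2}\Big|\right)$$

*iterations. The second term can be omitted if $\delta\ge4e(x^1)$.*

**Proof.** Let $K\ge1$ satisfy $e_{K+1}>\varepsilon$. By **Lemma 3** and $r_\delta\le2r_{\delta/4}$, only $\mathcal O(1+PR^2/r_\delta^2)$ indices $k$ have $e_k>\delta/4$. There are none if $\delta\ge4e_1$. So we may assume that $k_0\le K$, and $k_0-1$ obeys this bound.

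Let $K_{\rm o}$ be the number of iterations in $[k_0,K]$ that are not learning iterations. Summing **Lemma 4** and using $\Phi_K\ge0$, we get

$$K-k_0+1\le4K_{\rm o}+\Phi_{k_0}(\tau_{k_0},\alpha_{k_0})+V.$$

A dual iteration has $q_k>144D/\sqrt m$, so by (3) an epoch has at most $m/8$ of them. Adding the restarts and the productive iterations gives $K_{\rm o}\le K/8+\mathcal O(T+P^2)$. By **Lemma 5**,

$$K\le K/2+\mathcal O\big(k_0+T+P^2+\Lambda+\sqrt{PK}\big).$$

Absorbing $K/2$ and $\sqrt{PK}$ into the left side proves the theorem. □

### 2.3 A matching lower bound

A deterministic first-order method chooses each query point from the values and gradients seen so far. Its output counts as a query.

**Theorem 3.** *Fix a profile, $R>0$, $\delta>\varepsilon>0$ and an integer*

$$1\le K\le2^{-18}\min\big\{R^2/r_\delta^2,\ R\sqrt{S(\varepsilon,\delta)}\big\}.$$

*For every deterministic first-order method on $\mathbb R^{2K}$ started at $x^1=0$, there is a convex $f$ satisfying **A1**, with $\|x^\star\|\le R$ and $e(0)\le256\delta$, such that $e>\varepsilon$ at each of the first $K$ queries.*

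**Corollary 1.** *For every profile, the dimension-free deterministic oracle complexity over convex functions satisfying **A1** and $\|x^1-x^\star\|\le R$ is $\Theta(1+N(\varepsilon))$. AHDM with $D_1=R$ and $\alpha_1=R^2/\varepsilon$ attains it for all profiles simultaneously.*

**Proof.** These parameters give $P=3$ and $\Lambda=0$, so **Theorem 2** yields the upper bound.

As $\delta$ increases from $\varepsilon$, the term $R^2/r_\delta^2$ decreases continuously, while $R\sqrt{S(\varepsilon,\delta)}$ increases continuously from $0$. The two terms cross, because $r_\delta^2\sqrt{S(\varepsilon,\delta)}\to\infty$ by **Lemma 1**(c). At the crossing both equal $N(\varepsilon)$. Apply **Theorem 3** there. □

When $R$ is unknown, **Theorem 2** loses additive logarithms and a factor $P$ on the term $R^2/r_\delta^2$. We do not know whether this factor is necessary. It does not arise for the profiles of [GY26].

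**Corollary 2.** *Suppose $f$ is convex and satisfies **A1** with $c_\delta=c\delta^\beta$, $\beta\in[0,1)$. This holds, for example, if $f\in C^2$ and $\|\nabla^2f(x)\|\le c\,e(x)^\beta$. For any $\alpha_1,D_1>0$, any $R$ as in **Theorem 2** and all sufficiently large $K$, AHDM satisfies*

$$f(x^{K+1})-f(x^\star)\le\Big(\frac{C\,cR^2}{(1-\beta)K^2}\Big)^{1/(1-\beta)},$$

*where $C$ is absolute. For all sufficiently large $K$, every deterministic method with $K$ queries has error above $(2^{-37}cR^2/K^2)^{1/(1-\beta)}$ on some such function on $\mathbb R^{2K}$. For $\beta>0$, that function can also be taken $L$-smooth for any fixed $L>0$.*

**Proof.** We have $S(\varepsilon,\delta)\le c\varepsilon^{\beta-1}/(1-\beta)$. Apply **Theorem 2** with $\delta=\max\{\varepsilon,4e_1\}$ and with $\varepsilon$ equal to the claimed bound. The first term contributes at most $K/2$ when $C$ is large. The remaining terms grow only logarithmically in $K$.

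For the lower bound, take $\delta=2\varepsilon$ and let $X:=cR^2\varepsilon^{\beta-1}$. Then $R^2/r_\delta^2\ge(1-\beta)^2X/4$ and $R\sqrt{S(\varepsilon,\delta)}\ge\sqrt{X/2}$. So **Theorem 3** applies with $X=2^{37}K^2$ once $K$ is large. For $\beta>0$ and small $\varepsilon$, the profile $\min\{L,cs^\beta\}$ gives the same values of $r_\delta$ and $S$. □

**Corollary 3.** *Let $c_\delta=H_0+H_1\delta$ with $H_0,H_1>0$, $H_1R^2\ge1$ and $\varepsilon\le H_0/H_1$. Restrict the class of **Corollary 1** to $e(x^1)\le\Delta_0$, where $J_0:=\ln(H_1\Delta_0/H_0)\in[7,\infty]$. Its complexity is*

$$\Theta\left(\sqrt{\frac{H_0R^2}\varepsilon}+\min\Big\{\sqrt{H_1R^2\ln\frac{H_1\Delta_0}{H_0}},\ (H_1R^2)^{3/5}\Big\}\right).$$

**Proof.** Let $A:=H_1R^2$. Integration gives $r_\delta=\sqrt{2/H_1}\operatorname{arsinh}\sqrt{H_1\delta/H_0}$. For $\delta=(H_0/H_1)\exp(J)$ with $J\ge1$,

$$R^2/r_\delta^2=\Theta(A/J^2),\qquad R\sqrt{S(\varepsilon,\delta)}=\Theta\big(\sqrt{H_0R^2/\varepsilon}+\sqrt{AJ}\big).$$

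For the upper bound, use the parameters of **Corollary 1** and apply **Theorem 2** with $J=A^{1/5}$, or with $\delta=4\Delta_0$.

For the lower bound, apply **Theorem 3** twice. The choice $J=\min\{J_0-6,A^{1/5}\}$ has $A/J^2\ge\sqrt{AJ}$ and gives the second term. The choice $\delta=2\varepsilon$ has $r_\delta^2\le4\varepsilon/H_0$ and $S(\varepsilon,\delta)\ge H_0/(2\varepsilon)$, and gives the first. In both cases $256\delta\le\Delta_0$. □

## A Proof of main results

### A.1 Proof of Lemma 1

(a) We have $h'_y(0)=-1$. Up to the first zero of $h'_y$, the point $y-\alpha\nabla f(y)$ stays in $\mathcal L_\delta$, so **A1** gives $h'_y(\alpha)\le-1+c_\delta\alpha$. That zero, if it exists, is therefore at least $1/c_\delta$. Integrating gives $h_y(1/c_\delta)\le-1/(2c_\delta)$, and so $\|\nabla f(y)\|^2/(2c_\delta)\le e(y)\le\delta$.

(b) By (a), along any unit-speed segment $e$ increases at rate at most $\sqrt{2e\,c_e}$. Separating variables gives the distance bound. The first inclusion follows by integrating from $0$ to $\delta$. The second follows from $\int_a^{2a}(2sc_s)^{-1/2}ds\ge\frac12\sqrt{a/c_{2a}}$.

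(c) The first inequality uses $c_s\le c_\delta$ for $s\le\delta$. The second follows by substituting $4s$ for $s$ and using $c_{4s}\ge c_s$. The third is Hölder's inequality applied to $s^{-1}=(c_s/s^2)^{1/3}\big((sc_s)^{-1/2}\big)^{2/3}$. □

### A.2 Proof of Lemma 2

Index the iterations of an epoch by the counter $i$, and let $G_i=p_1+\dots+p_i$. Then

$$\langle p_i,z_i-x^1\rangle=\tfrac{\rho_i}2\big(\|p_i\|^2+\|G_{i-1}\|^2-\|G_i\|^2\big).$$

The sequence $\rho_i$ decreases, and $\sum_{i\le j}\rho_i\le2D\sqrt j$. Summation by parts shows that, for any point $u$,

$$\sum_{i\le j}\big(\langle p_i,z_i-u\rangle+\rho_i\big)\le\|G_j\|\,\|u-x^1\|+3D\sqrt j-\frac{D\|G_j\|^2}{2\sqrt j}. \tag{5}$$

By (2), the $i$th summand is at least $\langle p_i,y_i-u\rangle$.

We show that a restart implies $D<2R$. First suppose $t:=\|G_j\|/\sqrt j>3$. For $u=x^\star$, the left side of (5) is nonnegative. Hence $R\ge D(t/2-3/t)>D/2$.

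For the other trigger, note that $\|z-x^1\|\le3D$ always. After a passed test, (1) gives $\alpha\|g\|^2\le2e(y)\le2\langle g,y-x^\star\rangle$, which implies $\|w-x^\star\|\le\|y-x^\star\|$. Since $y$ lies between $x$ and $z$, and $D$ never decreases, induction gives $\|x^{k+1}-x^\star\|\le R+3D$. Thus $\|x^{k+1}-x^1\|\le2R+3D$, which exceeds $4D$ only if $D<2R$.

As $D_1\le R$, it follows that $D<4R$ throughout. The bounds on $\lambda$ and on the number of epochs follow.

For an inner iteration, $e(y)\ge\bar e\ge b\ge e(v)$. Convexity then gives the first part of (3). If $m\ge1$, then $\|G_m\|\le3\sqrt m$ and $\|v-x^1\|\le4D+\lambda R\le5D$. So (5) with $u=v$ and $j=m$ gives the second part. □

### A.3 Proof of Lemma 5

Write $S=S(\varepsilon,\delta)$. For $k_0\le k\le K$ we have $[2e_k,4e_k]\subseteq[\varepsilon,\delta]$, so $S\ge\ell_k/(4e_k)$. **Lemma 1** gives $2e_k/\ell_k\le r_{e_k}^2\le R^2$ and bounds $\ln(e_k/\varepsilon)$. Together,

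$$2\le\frac{\ell_kR^2}{e_k}\le4T^2,\qquad0\le\ln\frac{e_k}\varepsilon\le(2T^2)^{1/3}. \tag{6}$$

In particular, $T^2\ge\frac12$. Both $\log(e_k/\varepsilon)$ and $\log(\ell_kR^2/\varepsilon)$ are nonnegative and $\mathcal O(T)$.

**Productive iterations with $\tau_k^\star=\frac14$.** Each multiplies $e-b$ by at most $1-1/2304$. Let $e'$ be the gap at the first iteration $k\ge k_0$ of an epoch. Over its inner iterations, $e-b$ falls from at most $e'$ to $\lambda\bar e$. So the epoch has $\mathcal O(\log(e'/\bar e)+P)$ such iterations. By (6), the sum over epochs is $\mathcal O(T+P^2)$.

**Other productive iterations.** Such an iteration with counter $i$ satisfies

$$\frac{\ell_k(e_k-e_{k+1})}{d_k^2}=\Omega\Big(\frac i{D^2}\Big). \tag{7}$$

We bound the sum of the left side over all inner iterations $k\ge k_0$ of an epoch.

If $e_k\le2\bar e$, then $\ell_k\le8S\bar e$. These terms contribute at most

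$$8S\bar e\int_{\bar e}^\infty\frac{ds}{(s-b)^2}=\frac{8S}\lambda.$$

If $e_k>2\bar e$, then $d_k\ge e_k/2$, and so

$$\frac{\ell_k}{d_k^2}\le\frac{128}3\int_{2e_k}^{4e_k}\frac{c_s}{s^3}\,ds.$$

For fixed $s$, the decrements $e_k-e_{k+1}$ with $2e_k\le s$ sum to at most $s/2$. These terms therefore contribute at most $\frac{64}3S$.

The total is at most $30S/\lambda$. Counters within an epoch are distinct, so if $m'$ iterations satisfy (7), then

$$(m')^2=\mathcal O(D^2S/\lambda)=\mathcal O(DRS).$$

The radii double and stay below $4R$. Summing $m'$ over the epochs gives $\mathcal O(R\sqrt S)=\mathcal O(T)$.

**Drift.** For an absolute constant $C$,

$$\log\tau_k^\star=\min\big\{-2,\ \log(d_k/e_k)+\log e_k-\log\ell_k+\log i-2\log D-C\big\}.$$

We bound the total variation of each term.

- The sequences $\log e_k$ and $\log\ell_k$ are monotone, with range $\mathcal O(T)$.
- The sequence $\log D$ is monotone, with range at most $P$.
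- The sequence $\log(d_k/e_k)$ lies in $[-P,0]$ and is monotone within each epoch. Its variation is at most $2P^2$.
- The variation of $\log i$ is at most $\sum_{\text{epochs}}2\log(m+1)=\mathcal O(\sqrt{PK})$.

Since $\log\alpha_k^\star=-2-\log\ell_k$, we obtain $V=\mathcal O(T+P^2+\sqrt{PK})$.

**Initial distance.** Both $|\log\tau_{k_0}|$ and $|\log(\alpha_{k_0}/\alpha_1)|$ are at most $k_0$. We have $d_k\ge\lambda e_k$ and $\rho_k^2/\lambda\le16R^2$, so (6) gives $|\log\tau_{k_0}^\star|=\mathcal O(T)$. Also $|\log(\alpha_1/\alpha_{k_0}^\star)|\le\Lambda+\mathcal O(T)$. Hence $\Phi_{k_0}(\tau_{k_0},\alpha_{k_0})=\mathcal O(k_0+T+\Lambda)$. □

### A.4 Proof of Theorem 3

We build a nonsmooth function $F$ whose coordinates must be discovered one at a time. We then smooth $F^2$ at a scale that depends on the level. Notation in this subsection is independent of AHDM. Put

$$\gamma(u):=c_{u^2/128},\qquad t_j:=2^j,\qquad\mu_j:=\frac{4t_j}{\gamma(4t_j)}\quad(j\in\mathbb Z).$$

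For a finite convex function $F$, let $F_j(x):=\min_y\{F(y)+\|x-y\|^2/(2\mu_j)\}$ be its Moreau envelope. We use the following standard facts. The function $F_j$ is convex and $\mu_j^{-1}$-smooth. The minimizing $y$, called the proximal point, satisfies $\nabla F_j(x)=(x-y)/\mu_j\in\partial F(y)$. For every $\xi\in\partial F(x)$,

$$\|\nabla F_j(x)\|\le\|\xi\|,\qquad F(x)-\tfrac{\mu_j}2\|\xi\|^2\le F_j(x)\le F(x).$$

**Lemma 6.** *Let $F$ be convex and Lipschitz with $\min F=0$. Suppose that, wherever $F(x)>0$, it has a subgradient $\xi$ with $\|\xi\|^2\le\gamma(F(x))/1024$. Then there is a convex $f$ satisfying **A1** such that $\frac12F^2\le f\le2F^2$. On the open set $W_j:=\{0.9t_j<F<2.4t_j\}$, $\nabla f$ is a linear combination of $\nabla F_j$ and $\nabla F_{j+1}$.*

**Proof.** Let $a_j(u):=2t_ju-t_j^2=u^2-(u-t_j)^2$ and $E_j:=a_j(F_j)$. Let $\nu_j:=t_j^2/2$, and define $H_j(s):=|s|$ for $|s|\ge\nu_j$ and $H_j(s):=(s^2+\nu_j^2)/(2\nu_j)$ otherwise. The regularized maximum

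$$\operatorname{smax}_j(a,a'):=\tfrac12\big(a+a'+H_j(a-a')\big)$$

is convex and nondecreasing in each argument. It exceeds $\max\{a,a'\}$ by an amount in $[0,t_j^2/8]$, and equals it when $|a-a'|\ge\nu_j$. Define the convex functions

$$f_j:=\operatorname{smax}_j(E_j,E_{j+1}),\qquad f:=\sup_{j\in\mathbb Z}f_j.$$

*We first show that $f=f_j$ on $W_j$.* Fix $x\in W_j$, and write $u=F(x)$ and $t=t_j$. For $l\in\{j,j+1\}$,

$$\mu_l\|\xi\|^2\le t_l/256,\qquad\text{and hence}\qquad E_l\ge a_l(u)-t^2/64. \tag{8}$$

For all $l$ we have $E_l\le a_l(u)$. The difference $a_{l+1}(u)-a_l(u)=t_l(2u-3t_l)$ is above $0.6t_l^2$ for $l<j$, and below $-0.6t_l^2$ for $l>j$. Consequently:

- $E_j-E_{j-1}\ge\nu_{j-1}$, so $f_{j-1}=E_j$.
- $E_{j+1}-E_{j+2}\ge\nu_{j+1}$, so $f_{j+1}=E_{j+1}$.
- For $l\le j-2$, $f_l\le a_{l+1}(u)\le a_{j-1}(u)\le E_j$.
- For $l\ge j+2$, $f_l\le a_l(u)\le a_{j+2}(u)\le E_{j+1}$.

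Thus $f=f_j$ on $W_j$.

*Values.* One of $t$ and $2t$ is within $t/2$ of $u$, so

$$u^2-\tfrac{t^2}4-\tfrac{t^2}{64}\le f(x)\le u^2+\tfrac{t^2}8.$$

This gives $\frac12u^2\le f(x)\le2u^2$ and $f(x)\ge t^2/2$. The sets $W_j$ cover $\{F>0\}$. Where $F=0$, we have $f_l=-t_l^2$ for all $l$, and so $f=0$.

*Smoothness.* On $W_j$,

$$\nabla f=\theta\nabla E_j+(1-\theta)\nabla E_{j+1},\qquad\theta=\tfrac12\big(1+H_j'(E_j-E_{j+1})\big)\in[0,1].$$

Both $\nabla E_j$ and $\nabla E_{j+1}$ are $\frac12\gamma(8t)$-Lipschitz. Their difference has norm at most $6t\sqrt{\gamma(4t)}/32$ on $W_j$, and $H_j'$ is $\nu_j^{-1}$-Lipschitz. So $\nabla f$ is Lipschitz near $x$ with constant

$$\tfrac12\gamma(8t)+\tfrac{36}{1024}\gamma(4t)\le\gamma(8t)=c_{t^2/2}\le c_{f(x)}.$$

Where $F=0$, the bound $0\le f\le2F^2$ shows that $f$ is differentiable with zero gradient. Being convex and differentiable, $f$ is $C^1$. A segment in a sublevel set meets $\{f=0\}$ in at most one interval, on which $\nabla f=0$. Integrating the local bound over the remaining pieces gives **A1**. □

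**The levels.** Let $\rho:=R/(2\sqrt K)$. The hypothesis on $K$ gives $\rho\ge256r_\delta$. Define

$$s_1:=\delta,\qquad\zeta_k:=\frac{2048\,s_k}{\rho^2c_{s_k}},\qquad s_{k+1}:=(1-\zeta_k)^2s_k,\qquad u_k:=\sqrt{128s_k}.$$

By **Lemma 1**(c) and induction, $s_k\le\delta$ and $\zeta_k\le1024r_\delta^2/\rho^2\le1/64$. Hence

$$S(s_{k+1},s_k)\le\frac{c_{s_k}}{s_k}\big((1-\zeta_k)^{-2}-1\big)\le\frac{6144}{\rho^2}.$$

Summing gives $S(s_K,\delta)<24576K^2/R^2\le S(\varepsilon,\delta)$, so $s_K>\varepsilon$. Note also that

$$u_k-u_{k+1}=\frac{16u_k^3}{\rho^2\gamma(u_k)}. \tag{9}$$

**The function.** For $k\le K$, let

$$\omega_k(u):=\frac{\rho u}{u_k}+32\int_0^u\frac{dt}{\sqrt{\gamma(t)}}=\frac{\rho u}{u_k}+256\,r_{u^2/128}.$$

This is a concave increasing bijection of $[0,\infty)$. Let $\varphi_k$ be its inverse, extended by zero to negative arguments. Then $\varphi_k$ is convex and $(u_k/\rho)$-Lipschitz. Where its value is $u>0$, its left derivative is at most $\sqrt{\gamma(u)}/32$.

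Let $x_k^\star:=\omega_k(u_k)\le2\rho$, and define on $\mathbb R^K$

$$F^{(k)}(x):=\max_{i\le k}\varphi_i(x_i^\star-x_i),\qquad F:=F^{(K)}.$$

Each $F^{(k)}$ satisfies the hypotheses of **Lemma 6**. Let $f$ be the function obtained from $F$. It vanishes at $x^\star$, where $\|x^\star\|\le2\rho\sqrt K=R$. Also $f(0)\le2u_1^2=256\delta$.

**One coordinate per query.** Suppose $k\le K$ and $x_i=0$ for all $i\ge k$. Then $F(x)=F^{(k)}(x)\ge u_k$, so $f(x)\ge64s_K>\varepsilon$. We claim that $\nabla f(x)$ vanishes in all coordinates $i>k$.

Assume $k<K$. Choose $j$ with $x\in W_j$, and let $l\in\{j,j+1\}$. Let $y$ be the proximal point of $F^{(k)}$ at $x$ with parameter $\mu_l$. Then $y_i=0$ for $i>k$. We show that $F^{(k)}(y)\ge u_{k+1}$.

If $t_j\ge2u_k$, the first inequality of (8), applied to $F^{(k)}$, gives

$$F^{(k)}(y)\ge F(x)-\mu_l\|\xi\|^2\ge0.9t_j-t_l/256\ge u_k.$$

Otherwise $t_l<4u_k$ and $4t_l>F(x)\ge u_k$, so $\mu_l\le16u_k/\gamma(u_k)$. The function $F^{(k)}$ is $(u_k/\rho)$-Lipschitz in coordinate $k$, so $|y_k|\le\mu_lu_k/\rho$. By (9),

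$$F^{(k)}(y)\ge\varphi_k(x_k^\star-y_k)\ge u_k-\mu_lu_k^2/\rho^2\ge u_{k+1}.$$

The pieces with $i>k$ take the values $u_i\le u_{k+1}$ at $y$, so $F(y)=F^{(k)}(y)$. Since $F\ge F^{(k)}$ everywhere, $y$ is also the proximal point of $F$. Thus $\nabla F_l(x)=(x-y)/\mu_l$ vanishes beyond coordinate $k$, and **Lemma 6** proves the claim.

**Resisting oracle.** We run the method on $\tilde f(x):=f(U^\top x)$, choosing the orthonormal columns of $U\in\mathbb R^{2K\times K}$ one at a time. After query $k$, choose column $k$ orthogonal to the earlier columns and to the first $k$ queries. This imposes at most $2K-1$ linear constraints.

At query $k$, the coordinates $i\ge k$ of $U^\top x$ vanish. By the claim, the oracle's answer depends only on the first $k$ columns. All answers are therefore consistent with the final $\tilde f$.

The function $\tilde f$ is convex, satisfies **A1**, and has $\tilde f(0)\le256\delta$. It attains its minimum value $0$ at $Ux^\star$, which has norm at most $R$. It exceeds $\varepsilon$ at each of the first $K$ queries. □
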